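# The exact cost of recovering weak signals by convex perturbation in Gaussian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perturbation methods solve many randomized versions of the LASSO so that one of them may select the true model. We determine how many are needed, to first order in the exponent. There are $n$ observations on $p$ independent Gaussian features, of which $q$ are informative, with $q\to\infty$, $q/p\to0$, $n\asymp q\log(p/q)$ and bounded signal-to-noise ratio. We allow any family of convex programs in the residual and the coefficients that is drawn independently of the data, and we count numerically nondegenerate solutions. For an explicit threshold $\eta$, each nonzero coefficient $b$ with $|b|<\eta$ multiplies the required number of programs by $(p/q)^{1-b^2/\eta^2}$, up to an overall factor $(p/q)^{o(q)}$. A square-root LASSO with a random linear term attains this bound without knowing the coefficients. When $\log q=o(\log p)$, the Perturbed LASSO of Zhang (2017) with diverging perturbation size pays the full factor $p/q$ for each coefficient below a fixed fraction of $\eta$. In one example every family as above must have exponential size, although two rounds of correlation screening recover the model.

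**MSC 2020 subject classifications:** Primary 62J07; secondary 60D05, 90C25.

**Keywords and phrases:** Beta-min condition, convex program, data perturbation, lower bound, weak signal.

## 1. Introduction

The LASSO misses the true model when the Irrepresentable condition [19] fails or when some coefficients are too small. Zhang [18] proposed to overcome both obstacles by computation. His Perturbed LASSO (PLA) adds noise to the design $H$ times, collects the selected models, and chooses among them by an information criterion. His Theorem 1 bounds the probability that the collection includes the true model from below by $1-(1-\prod_jp_j)^H$, less a remainder. Each $p_j$ depends on the distance from a coefficient to a threshold of order $\sigma\sqrt{q\log p/n}$. This raises a converse question: how small could the number of fits become if the perturbation, the loss and the penalty were all chosen in the best way?

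Related work falls into two groups. The first gives guarantees for particular randomizations, including the bootstrap [1], subsampling with random weights [8] and design noise [10]. The second proves that a single convex program fails. Wainwright [16] found the sample size at which the LASSO fails under Gaussian design. Celentano and Montanari [3], whose result is the closest to ours, bounded the estimation error of least squares with symmetric convex penalties when $n$ and $p$ are proportional; see [11] for rotationally invariant designs. Kelner et al. [7] constructed ill-conditioned designs that defeat every preconditioned LASSO. These results do not determine how many fits suffice. That requires the exact exponential rate of a small success probability, uniformly over programs.

In this work we find the rate for independent Gaussian features, with $n\asymp q\log(p/q)$ and bounded signal-to-noise ratio. The coefficient magnitudes are otherwise arbitrary. The lower bound covers the nondegenerate solutions of every data-independent convex function of the residual and the coefficients, with no symmetry, separability or smoothness assumed. A simple randomization attains it. PLA uses a pilot estimate and so lies outside this class; we bound it separately when $\log q=o(\log p)$ and its perturbation size diverges. Zhang works with fixed designs and $n\gg q\log p$. In our range of $n$, sample correlations alone can violate the Irrepresentable condition, so both obstacles are present.

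The lower bound compares the density of a Karush–Kuhn–Tucker (KKT) point with its density in an auxiliary problem that knows nothing about the true model. Changes of variables through the KKT equations appear in [13, 20], and auxiliary Gaussian problems are familiar from comparison inequalities [12]. What we add is a comparison that holds for every convex function and is sharp on the exponential scale.

Section 2 describes the setting and Section 3 states the results. Section 4 gives an example, and Section 5 discusses the limitations. The proofs are in the Appendix.

## 2. Model setting

Let
$$Y=X\beta+\varepsilon, \tag{2.1}$$
where the $n\times p$ matrix $X$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$ is fixed. The nonzero entries of $\beta$ are given numbers $b_1,\dots,b_q$ placed at uniformly random distinct positions. These positions form the true model $S$. Put $L=\log(p/q)$ and $t=\sqrt{2L}$. Throughout, for a constant $K$,
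$$q\to\infty,\qquad L\to\infty,\qquad K^{-1}\le \frac{n}{qL}\le K,\qquad \|b\|\le K\sigma. \tag{2.2}$$
Here $\|\cdot\|$ is the Euclidean or operator norm, and we write $\bar x=x/\|x\|$. Constants $C$ depend only on the fixed parameters, and inequalities are asserted for large $p$.

A *program* is a closed proper convex function $F$ on $\mathbb R^n\times\mathbb R^p$, used by solving
$$\min_\theta\ F(Y-X\theta,\theta). \tag{2.3}$$
A KKT pair is a pair $(\theta,u)$ with $(u,X'u)\in\partial F(Y-X\theta,\theta)$. If $F$ is finite, every minimizer belongs to such a pair. Fix a sequence $B\ge p$ with $\log B=o(qL)$, for instance $B=p^{100}$. We say that $F$ *selects* a model if some KKT pair has $\operatorname{supp}(\theta)$ equal to that model and
$$\|\theta\|\le B,\qquad B^{-1}\le\|u\|\le B. \tag{2.4}$$
This is what we mean by a nondegenerate solution. Some such condition is needed, since $F\equiv0$ would otherwise select every model. Uniqueness is not required.

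A *convex scheme* of size $N$ is a random family of $N$ programs, independent of $(X,\beta,\varepsilon)$. Its distribution may depend on $b$ and $\sigma$. The scheme *includes* $S$ if one of its programs selects $S$.

Any convex loss of the residual $r$ plus any convex penalty is a program. Resampling with random penalty weights corresponds to $F=\sum_im_ir_i^2+\sum_j\lambda_j|\theta_j|$. Design noise centred at a fixed vector $\theta^0$ corresponds to $F=\|r-\tau\Xi(\theta-\theta^0)\|^2+\lambda\|\theta\|_1$. Choosing among the programs by cross-validation or an information criterion can only succeed when the scheme includes $S$.

## 3. Main results

### 3.1. The Beta-min threshold of convex schemes

Let $\eta>0$ solve
$$\frac{n\eta^2}{2L}=\sigma^2+\sum_{j=1}^q\min(b_j^2,\eta^2). \tag{3.1}$$
Dividing by $\eta^2$ shows that the solution exists and is unique. The right side is the residual variance left by soft thresholding $\beta$ at $\eta$. Thus (3.1) is a sparse analogue of the state evolution equation of [4]. Define
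$$\mathcal E=L\sum_{j=1}^q\Big(1-\frac{b_j^2}{\eta^2}\Big)_+ . \tag{3.2}$$

### 3.2. The algorithm: Tilted LASSO

Let $\psi(x)=L-\frac12(t-|x|)_+^2$, which is a minimax concave penalty [17]. We use it to define a distribution for the perturbation. Repeat the following two steps independently $N$ times.

1. ***Perturbation:*** Draw $\xi_1,\dots,\xi_p$ independently from the density proportional to $e^{-\psi(x)}/(1+x^2)$.
2. ***Inclusion:*** Record the support of the minimizer of
$$\|Y-X\theta\|+t\|\theta\|_1-\xi'\theta, \tag{3.3}$$
discarding the draw if there is no unique minimizer.

This is a square-root LASSO [2] with a linear randomization of the kind used in selective inference [13]. It is a convex scheme, and it uses neither $b$ nor $\sigma$.

### 3.3. Theory

**Theorem 1.** *(i) Under (2.2), every convex scheme of size $N$ satisfies*
$$\Pr(\text{the scheme includes }S)\le 2e^{-q/2}+N\exp\{-\mathcal E+C(q\sqrt L+\log B)\}.$$

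*(ii) Suppose instead that the rows of $X$ are $N(0,\Sigma)$, for any positive definite $\Sigma$. Replace the condition on $\|b\|$ by the condition that $\beta'\Sigma\beta/(\sigma^2+\beta'\Sigma\beta)\le R^2$ for every placement of $b$, where $R^2<1$ is fixed. Replace $\|\theta\|$ in (2.4) by $\|\Sigma^{1/2}\theta\|$. Then the same bound holds with $qL-nR^2/2$ in place of $\mathcal E$.*

**Theorem 2.** *Under (2.2), if $\log N\ge\mathcal E+3qL^{3/4}$, the Tilted LASSO records and includes $S$ with probability tending to one.*

We draw four consequences.

1. The smallest successful convex scheme has $\log N=\mathcal E+o(qL)$. The product form in Zhang's theorem therefore survives. The best factor for coefficient $j$ is $(p/q)^{-(1-b_j^2/\eta^2)_+}$, and the threshold $\eta\asymp\sigma\sqrt{L/n}$ has no factor $\sqrt q$.
2. We have $\mathcal E=0$ exactly when $n\ge2L(q+\sigma^2/\min_jb_j^2)$. This has the form of the LASSO condition in [16], with $L$ in place of $\log(p-q)$.
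3. By (3.1), $\mathcal E=qL-n/2+L\sigma^2/\eta^2$. If $n\le(2-\delta)qL$ for a fixed $\delta>0$, exponentially many programs are needed for every choice of magnitudes allowed by (2.2).
4. By part (ii), under any Gaussian correlation structure, the saving over blind enumeration is at most $R^2/2+o(1)$ nats per observation. Independent features with equal magnitudes attain this saving as long as $nR^2/2\le qL$.

We now turn to PLA. It first computes the pilot $\hat\beta=\arg\min_\theta\|Y-X\theta\|^2+\lambda_0\|\theta\|_1$. For each of $H$ independent standard Gaussian matrices $\Xi$, it then fits the LASSO to
$$Z=X+\tau\Xi,\qquad W=Y+\tau\Xi\hat\beta$$
at $D$ predetermined positive penalties.

**Theorem 3.** *Assume (2.2) and $\log q=o(\log p)$. Let $\lambda_0>0$ and $\tau\to\infty$ be deterministic. Fix $\delta\in(0,1)$ and let $k=\#\{j:|b_j|\le(1-\delta)\eta\}$. If $\log(DH)\le(k-\delta q)L$, the probability that some PLA fit has support $S$ tends to zero.*

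The theorem covers both the range $\tau\ge\sqrt8q^{3/4}$ of [18, Theorem 1] and the value $\tau=\sqrt{n/(2\log p)}$ recommended there. With either choice, each of the $k$ weak features costs as much as guessing it blindly. Condition (2.4) is not needed here.

## 4. An example

The exponent $\mathcal E$ can be large in problems that are computationally easy. The procedure below is adaptive successive decoding in the sense of Joseph and Barron [6].

**Proposition 4.1.** *Let $\sigma=1$, $q\to\infty$ through even values, $\log q=o(\log p)$ and $n=\lceil 3qL/2\rceil$. Let $b_j^2=20/q$ for half of the indices and $b_j^2=6/q$ for the others.*

*(a) The smallest convex scheme that includes $S$ with probability tending to one has size $p^{(5/16+o(1))q}$.*

*(b) Under the conditions of Theorem 3, PLA needs $DH\ge p^{(1/2-o(1))q}$ to do the same.*

*(c) Select the features with $|X_j'\bar Y|>1.02\,t$, regress $Y$ on them, and add the features with $|X_j'\bar r|>1.02\,t$, where $r$ is the residual. The result is $S$ with probability tending to one.*

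Here one sequential step achieves what requires exponentially many parallel convex fits.

## 5. Discussion

Within the Gaussian setting (2.2), the trade-off between inclusion and the number of convex fits is now determined to first order in the exponent. The Tilted LASSO shows that the exponent is attainable; we do not offer it as a practical procedure. Theorem 2 concerns inclusion and makes no claim about the subsequent choice among the recorded models.

Theorem 1 concerns the exact supports of individual fits. It does not cover thresholded or aggregated fits, nonconvex penalties, or programs that use the data other than through (2.3), such as the adaptive LASSO and the Dantzig selector. Proposition 4.1 shows that some restriction on adaptivity is necessary. The exact exponent for correlated features remains open.

## Appendix A: Proof

By rescaling we take $\sigma=1$. For vectors, $O(\cdot)$ refers to the norm. Standard Gaussian densities are denoted by $\phi$. Put
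$$\nu_*^2=\frac{n\eta^2}{2L}\in[1,1+K^2],\qquad \mathcal G=qL-\mathcal E=L\sum_j\min(b_j^2/\eta^2,1)=\frac n2(1-\nu_*^{-2}). \tag{A.1}$$
The last identity is (3.1). We condition on $\beta$ unless stated otherwise.

Let $G=(X_S,\varepsilon)$ and $\epsilon=5\sqrt{q/n}$, so that $\epsilon\to0$ and $\epsilon n\asymp q\sqrt L$. Define the event
$$\mathcal T=\{\|G'G-nI\|\le\epsilon n\}.$$
With probability at least $1-2e^{-x^2/2}$, the singular values of $G$ lie within $\sqrt{q+1}+x$ of $\sqrt n$ [15, Corollary 5.35]. Taking $x=\sqrt q$ gives $\Pr(\mathcal T^c)\le2e^{-q/2}$.

For $\theta\in\mathbb R^S$ and $r\in\mathbb R^n$, write
$$d=\beta_S-\theta,\qquad \nu=\sqrt{1+\|d\|^2},\qquad \omega=(d,1)/\nu\in\mathbb R^{q+1},\qquad \varrho=\|r\|/\nu .$$

**Lemma 1.** *On $\mathcal T$, whenever $r=X_Sd+\varepsilon$, we have $|\varrho^2-n|\le\epsilon n$ and $G'\bar r=\varrho\omega+\zeta_1$, where $\zeta_1\perp\omega$ and $\|\zeta_1\|\le2\epsilon\sqrt n$.*

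*Proof.* Since $r=\nu G\omega$, we have $\varrho^2=\omega'G'G\omega$ and $G'\bar r=G'G\omega/\varrho$. The component of $G'G\omega$ orthogonal to $\omega$ has norm at most $\epsilon n$. □

Fix a program $F$, and let $F_S$ be its restriction to coefficient vectors that vanish outside $S$. We may assume that $F_S$ is proper, since otherwise $F$ never selects $S$. For positive parameters $\alpha=(h,\kappa,c,v)$, define
$$T_\alpha(r,\theta,u,s)=(r+\kappa u/h,\ s/h+c\theta).$$
The parameter $v$ is used later. By Minty's theorem [9], after a rescaling of the two blocks, $T_\alpha$ maps the graph of $\partial F_S$ bijectively onto $\mathbb R^{n+q}$ with a Lipschitz inverse. Write this inverse as $z(w)=(r,\theta,u,s)$, where $w=(w_1,w_2)$. Consider the equations
$$X_Sd+\varepsilon=r,\qquad X_S'u=s. \tag{A.2}$$
Hold $z(w)$ fixed, with $u\neq0$. Let $f(w)$ be the density of the Gaussian vector $(X_Sd+\varepsilon,X_S'u/h)$ at $(r,s/h)$. Let $\Pr(\mathcal T\mid w)$ be the conditional probability of $\mathcal T$ given (A.2).

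**Lemma 2.** *Let $\mathcal W\subset\{w:u\ne0\}$ and $\mathcal A\subset\mathbb R^{n+p}$ be Borel sets. Consider the event that $\mathcal T$ holds and some $w\in\mathcal W$ satisfies (A.2) and $(w,X_{S^c}'u/h)\in\mathcal A$. Its probability is at most*
$$\Big(1+\frac{2\sqrt n}{\sqrt{\kappa c}}\Big)^{2q}\int_{\mathcal W}f(w)\Pr(\mathcal T\mid w)\Pr\{(w,X_{S^c}'u/h)\in\mathcal A\}\,dw .$$

*Proof.* Split $\mathcal W$ according to the first index $i$ with $u_i\ne0$, and treat one part. Condition on $X_{S^c}$ and on all rows of $X_S$ except the $i$th row $x_i$. Then (A.2) determines $(\varepsilon,x_i)=\Psi(w)$, and $\Psi$ is locally Lipschitz where $u_i\ne0$. The area formula [5] gives
$$\int_{\Psi(U)}\phi\le\int_U\phi(\Psi(w))\,|\det D\Psi(w)|\,dw$$
for Borel sets $U$. We apply it to the set of $w$ for which the requirements involving $\mathcal T$ and $\mathcal A$ hold.

At a point of differentiability, let dots denote derivatives in a direction $\dot w$, and let $\mathbf e_i$ be the $i$th coordinate vector. Differentiating (A.2) gives
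$$\big(\dot\varepsilon+\mathbf e_i\,d'\dot x_i,\ (u_i/h)\dot x_i\big)=\big(\dot r+X_S\dot\theta,\ (\dot s-X_S'\dot u)/h\big)=:M\dot w .$$
The left side is triangular in $(\dot\varepsilon,\dot x_i)$. Hence $|\det D\Psi|=|u_i/h|^{-q}|\det M|$.

To bound $\det M$, put
$$y=(\dot r/\sqrt\kappa,\ \sqrt c\,\dot\theta),\qquad y^*=(\sqrt\kappa\,\dot u/h,\ \dot s/(h\sqrt c)).$$
Then $y+y^*=(\dot w_1/\sqrt\kappa,\dot w_2/\sqrt c)$. Monotonicity of $\partial F_S$ gives $y'y^*\ge0$, so $\|y\|^2+\|y^*\|^2\le\|y+y^*\|^2$. The matrix $M$ is similar to the linear map
$$y+y^*\longmapsto (y_1,y_2^*)+(\kappa c)^{-1/2}(X_Sy_2,\,-X_S'y_1^*).$$
The first term is a contraction. The second has rank at most $2q$ and, on $\mathcal T$, norm at most $2\sqrt{n/(\kappa c)}$. Thus at most $2q$ singular values exceed one, and $|\det M|\le(1+2\sqrt{n/(\kappa c)})^{2q}$.

Finally, for fixed $w$, the average of $\phi(\Psi(w))|u_i/h|^{-q}1_{\mathcal T}$ over the other rows is $f(w)\Pr(\mathcal T\mid w)$, by the same triangular change of variables. The matrix $X_{S^c}$ is independent of these rows. Fubini's theorem completes the proof. □

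Call $z=(r,\theta,u,s)$ *admissible* if it satisfies (2.4), $|\varrho^2-n|\le\epsilon n$ and $\|s\|\le2\sqrt n\|u\|$. For such $z$, put $a=\bar r'\bar u$ and $a_-=\max(-a,0)$. Put $a_*=a$ if $a\ge0$ and $\nu>\nu_*$, and $a_*=0$ otherwise. Define $\alpha(z)=(h,\kappa,c,v)$ by rounding the four numbers
$$\|u\|,\qquad (a_-+\epsilon)\|r\|,\qquad (a_*+\epsilon)\varrho/\nu,\qquad \nu^2e^{-a_-^2} \tag{A.3}$$
up to integer powers of $1+1/p$. Since $1/p\le\epsilon$, rounding has relative error at most $\epsilon$. All four numbers lie in $[B^{-C},B^C]$, and $\kappa c\ge\epsilon^2n/2$. Therefore $\alpha(z)$ belongs to a set $\mathcal P$ of at most $B^C$ values, which can be chosen independently of $\beta$ and with $\kappa c\ge\epsilon^2n/2$ throughout.

Let $\phi_v$ be the $N(0,vI_n)$ density, and define the univariate density
$$g_0(x)=\Big(1-\frac qp\Big)\phi(x)+\frac qp\,\frac1{\pi(1+x^2)} .$$

**Lemma 3.** *If $z(w)$ is admissible and $\alpha(z(w))=\alpha$, then*
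$$f(w)\Pr(\mathcal T\mid w)\le e^{\mathcal G+C(q\sqrt L+\log B)}\,\phi_v(w_1)\prod_{j\in S}g_0(w_{2j}).$$

*Proof.* The first equation in (A.2) says that $G\omega=r/\nu$. Given this equation, $G'\bar u=a\varrho\omega+\zeta$, where $\zeta$ is standard Gaussian on $\omega^\perp$. The second equation fixes $\zeta$ through its first $q$ coordinates:
$$s/\|u\|=a\varrho d/\nu+\zeta_S. \tag{A.4}$$
Projection of $\omega^\perp$ onto these coordinates has Jacobian $1/\nu$. Hence
$$f(w)=(2\pi\nu^2)^{-n/2}e^{-\varrho^2/2}\cdot(h/\|u\|)^{q}\,\nu\,(2\pi)^{-q/2}e^{-\|\zeta\|^2/2}. \tag{A.5}$$

Given (A.2), the vector $\zeta_1$ of Lemma 1 is $N(a\zeta,(1-a^2)(I-\omega\omega'))$. For any $\mu\in\mathbb R^{q+1}$, that lemma gives $1_{\mathcal T}\le\exp(-\mu'\zeta_1+2\epsilon\sqrt n\|\mu\|)$. Taking the conditional expectation and completing the square, we obtain
$$e^{-\|\zeta\|^2/2}\Pr(\mathcal T\mid w)\le\exp\Big\{-\tfrac12\|\zeta+a\mu\|^2+\tfrac12\|\mu\|^2+2\epsilon\sqrt n\|\mu\|\Big\}. \tag{A.6}$$

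Next we bound the reference density from below. By (A.3), $w_1=r+a_-\|r\|\bar u+O(\epsilon\|r\|)$. Thus $\|w_1\|^2\le\|r\|^2(1-a_-^2+C\epsilon)$. Since $(1-x)e^x\le1$, it follows that $\|w_1\|^2/v\le n(1+C\epsilon)$, and
$$\phi_v(w_1)\ge(2\pi\nu^2)^{-n/2}\exp\{-n/2+na_-^2/2-C\epsilon n\}. \tag{A.7}$$
Because $\|\theta\|\le(1+K)\nu$, we also have
$$w_2=s/\|u\|+a_*\varrho\theta/\nu+O(\epsilon\sqrt n),\qquad \|w_2\|\le C\sqrt n. \tag{A.8}$$
In particular, $\prod_{j\in S}(1+w_{2j}^2)\le(1+\|w_2\|^2/q)^q\le(CL)^q$. For any $J\subset S$, use the Gaussian part of $g_0$ on $J$ and the Cauchy part on $S\setminus J$ to get
$$\prod_{j\in S}g_0(w_{2j})\ge\exp\Big\{-\tfrac12\|w_{2,J}\|^2-(q-|J|)L-Cq\log L\Big\}. \tag{A.9}$$

We have $\nu\le CB$ and $(h/\|u\|)^q\le e$. By (A.5)–(A.7) and (A.9), it therefore suffices to find $J$ and $\mu$, with $\|\mu\|\le C\sqrt n$, such that
$$\|\zeta+a\mu\|^2\ge\|w_{2,J}\|^2-na_-^2-C\epsilon n,\qquad \tfrac12\|\mu\|^2+(q-|J|)L\le\mathcal G+C\epsilon n. \tag{A.10}$$

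*Case 1: $a\ge0$ and $\nu\le\nu_*$.* Take $J=S$ and $\mu=\varrho(d,0)/\nu$. By (A.4) and (A.8), $w_2=(\zeta+a\mu)_S+O(\epsilon\sqrt n)$, which gives the first inequality. For the second,
$$\tfrac12\|\mu\|^2=\tfrac12\varrho^2(1-\nu^{-2})\le\tfrac n2(1-\nu_*^{-2})+\epsilon n=\mathcal G+\epsilon n.$$

*Case 2: $a\ge0$ and $\nu>\nu_*$.* Now $a_*=a$, so $w_2=a\varrho\beta_S/\nu+\zeta_S+O(\epsilon\sqrt n)$. Take $J=\{j\in S:|\beta_j|<\eta\}$. Let $\mu$ equal $\varrho\beta_J/\nu$ on $J$ and zero elsewhere. Then $w_{2,J}=(\zeta+a\mu)_J+O(\epsilon\sqrt n)$. Also
$$\tfrac12\|\mu\|^2\le\frac{n\|\beta_J\|^2}{2\nu_*^2}+C\epsilon n=\frac{L\|\beta_J\|^2}{\eta^2}+C\epsilon n,$$
and (A.1) gives the second inequality.

*Case 3: $a<0$.* Take $J=S$ and $\mu=0$. Since $\zeta\perp\omega$,
$$\|\zeta\|^2=\|a\varrho\omega+\zeta\|^2-a^2\varrho^2\ge\|s\|^2/\|u\|^2-a^2\varrho^2.$$
The first inequality now follows from (A.8). The second holds because $\mathcal G\ge0$. □

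### Proof of Theorem 1

**Step 1: Disjoint regions.** For each model $S$ of size $q$, let $\mathcal A_{\alpha,S}\subset\mathbb R^{n+p}$ be the image under $T_\alpha$ of
$$\{(r,\theta,u,s):(u,s)\in\partial F(r,\theta),\ \operatorname{supp}(\theta)=S\}.$$
This set is $\sigma$-compact, hence Borel. If two points of the graph of $\partial F$ have the same image, monotonicity gives
$$0\le\Delta r'\Delta u+\Delta\theta'\Delta s=-\kappa\|\Delta u\|^2/h-hc\|\Delta\theta\|^2,$$
so the points coincide. For fixed $\alpha$, the sets $\mathcal A_{\alpha,S}$ are therefore disjoint. Let $Q_\alpha$ be the probability measure with density $\phi_v(w_1)\prod_{j=1}^pg_0(w_{2j})$. Then
$$\sum_SQ_\alpha(\mathcal A_{\alpha,S})\le1. \tag{A.11}$$

**Step 2: One program and one model.** Suppose that $\mathcal T$ holds and $F$ selects $S$ through the pair $(\theta,u)$. The point $z=(Y-X\theta,\theta_S,u,X_S'u)$ lies in the graph of $\partial F_S$, and it is admissible by Lemma 1. With $\alpha=\alpha(z)$ and $w=T_\alpha z$, equations (A.2) hold. Since $\theta_{S^c}=0$, we also have $(w,X_{S^c}'u/h)\in\mathcal A_{\alpha,S}$.

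For each $\alpha\in\mathcal P$, apply Lemma 2 to the set of $w$ for which $z(w)$ is admissible and $\alpha(z(w))=\alpha$. The prefactor is at most $(1+3/\epsilon)^{2q}\le e^{Cq\log L}$. The vector $X_{S^c}'u/h$ has independent centred Gaussian entries with standard deviation in $[(1+1/p)^{-1},1]$. Its density is thus at most $e(1-q/p)^{-p}\le e^{1+2q}$ times $\prod_{j\notin S}g_0$. Together with Lemma 3, this gives
$$\Pr(\mathcal T,\ F\text{ selects }S\mid\beta)\le e^{\mathcal G+C(q\sqrt L+\log B)}\sum_{\alpha\in\mathcal P}Q_\alpha(\mathcal A_{\alpha,S}).$$

**Step 3: Averaging.** Average over $\beta$, using (A.11), $|\mathcal P|\le B^C$ and $\binom pq\ge e^{qL}$. We obtain
$$\Pr(\mathcal T,\ F\text{ selects }S)\le\exp\{-\mathcal E+C(q\sqrt L+\log B)\}.$$
The event $\mathcal T$ does not depend on $F$. Conditioning on the scheme and taking a union bound proves (i).

**Step 4: Correlated features.** Write $X=X_0\Sigma^{1/2}$. Use the standard Gaussian design $X_0$, the coefficient vector $\Sigma^{1/2}\theta$ and the program $F(r,\Sigma^{-1/2}\,\cdot\,)$. Each model now corresponds to a subset of a $q$-dimensional subspace. These subsets are still disjoint, so Step 1 is unchanged.

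Take $g_0=\phi$. Rotations of $\mathbb R^p$ commute with $T_\alpha$ and preserve both $Q_\alpha$ and the law of $X_0$. In Step 2 we may therefore treat each subspace as a coordinate subspace. In Lemma 3, take $\nu_*^2=1/(1-R^2)$ and $J=S$ in all three cases, so that the Cauchy part is never needed. The transformed coefficient vector has squared norm at most $\nu_*^2-1$. Thus every case gives $\frac12\|\mu\|^2\le nR^2/2+C\epsilon n$. This replaces $\mathcal G$ by $nR^2/2$ and proves (ii). □

### Proof of Theorem 2

Write the density of $\xi_j$ as $g_1(x)=e^{-\psi(x)}/\{m_0(1+x^2)\}$. Since $0\le\psi(x)\le t|x|$, the normalizing constant satisfies $1/(et)\le m_0\le\pi$. Assume that $\mathcal T$ holds.

**Step 1: Informative features.** Put $d_j^*=\operatorname{sign}(\beta_j)\min(|\beta_j|,\eta)$, so that $1+\|d^*\|^2=\nu_*^2$. Consider the box
$$\mathcal B=\{\theta\in\mathbb R^S:\ 0<\operatorname{sign}(\beta_j)(\theta_j-\beta_j+d_j^*)<n^{-1/2}\ \text{ for all }j\in S\}.$$
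Its points have the same signs as $\beta_S$. With $r=Y-X_S\theta$, the KKT equations of (3.3) on $S$ read
$$\xi_S=\Phi(\theta):=t\operatorname{sign}(\beta_S)-X_S'\bar r .$$
On $\mathcal B$ we have $\|d-d^*\|\le\sqrt{q/n}$. Lemma 1 and the identity $\sqrt n/\nu_*=t/\eta$ give
$$X_S'\bar r=\sqrt n\,d/\nu+O(\sqrt q)=t\,d^*/\eta+O(\sqrt q).$$

At the vector $t\operatorname{sign}(\beta_S)-td^*/\eta$, the sum of $\psi$ over the coordinates is exactly $\mathcal E$. The function $\psi$ is $t$-Lipschitz, and $\prod_j(1+\Phi_j^2)\le(CL)^q$. Hence
$$\prod_{j\in S}g_1(\Phi_j(\theta))\ge e^{-\mathcal E-Cq\sqrt L}\quad\text{on }\mathcal B.$$
The derivative of $\Phi$ is the symmetric matrix $X_S'(I-\bar r\bar r')X_S/\|r\|$. Its eigenvalues are at least $n(\nu^{-2}-C\epsilon)/\|r\|\ge\sqrt n/C$. So $\Phi$ is injective on the convex set $\mathcal B$, which has volume $n^{-q/2}$. Changing variables gives
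$$\Pr\nolimits_\xi\{\xi_S\in\Phi(\mathcal B)\}\ge e^{-\mathcal E-Cq\sqrt L}. \tag{A.12}$$

**Step 2: Uninformative features.** Given $\xi_S=\Phi(\theta)$, suppose that $|X_j'\bar r+\xi_j|<t$ for all $j\notin S$. Then $\theta$, extended by zeros, minimizes (3.3). The strict inequalities force every minimizer to vanish outside $S$. The objective is strictly convex on $\mathbb R^S$ because $G$ has full column rank, so the minimizer is unique. It satisfies (2.4) with $u=\bar r$.

Let $V(y)=-\log\Pr(|y+\xi_1|<t)$, and let $y\sim N(0,1)$ be independent of $\xi_1$. We claim that
$$EV(y)\le Cte^{-L}. \tag{A.13}$$
For fixed $x$, we have $\Pr(|y+x|\ge t)\le2e^{\psi(x)-L}$. Integrating against $g_1$ gives $\Pr(|y+\xi_1|\ge t)\le Cte^{-L}$.

Also $\Pr(|\xi_1|\ge t)\le Cte^{-L}\to0$. If $|y|\le t$, symmetry therefore gives $\Pr(|y+\xi_1|<t\mid y)\ge1/3$, and so $V(y)\le3\Pr(|y+\xi_1|\ge t\mid y)$.

If $|y|>t$, put $x=|y|-t+1$. An interval of length one gives $\Pr(|y+\xi_1|<t\mid y)\ge g_1(x)$, so $V(y)\le Ctx$. Finally, $E(x\,1_{\{|y|>t\}})\le2e^{-L}$. These bounds prove (A.13).

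**Step 3: Repetition.** Let $U$ be the average of $\sum_{j\notin S}V(X_j'\bar r)$ over $\xi_S$, conditional on $\xi_S\in\Phi(\mathcal B)$. By Jensen's inequality and (A.12), one draw succeeds, given the data, with probability at least $\exp(-\mathcal E-Cq\sqrt L-U)$.

The vector $\bar r$ is independent of $X_{S^c}$. Hence (A.13) gives $E(U\mid G)\le Cq\sqrt L$. By Markov's inequality, $\mathcal T\cap\{U\le qL^{3/4}\}$ has probability tending to one. On this event, all $N$ draws fail with probability at most
$$\exp\{-Ne^{-\mathcal E-2qL^{3/4}}\}\to0.\qquad\square$$

### Proof of Theorem 3

Here $L\sim\log p$ and $n=p^{o(1)}$. When the design has a density, the LASSO almost surely has a unique solution, with at most $n$ nonzero entries, for every response and positive penalty [14]. Put
$$J=\{j\in S:|\beta_j|\le(1-\delta)\eta\},\qquad \varepsilon_J=X_J\beta_J+\varepsilon,\qquad v_J=1+\|\beta_J\|^2 .$$

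**Step 1: The pilot misses $J$.** Let $r$ be the residual of the LASSO with penalty $\lambda_0$ that uses only the columns outside $J$. Then $r\ne0$ almost surely. Put $\lambda=\lambda_0/(2\|r\|)$ and $A=\varepsilon_J'\bar r/v_J$. The KKT conditions give $|X_j'\bar r|\le\lambda$ for $j\notin J$, with equality on the active columns.

Fix $\gamma\in(0,1)$. For a fixed unit vector $y$, independence of the columns gives
$$\Pr\{\|X_{S^c}'y\|_\infty\le(1-\gamma)t\}\le\exp(-p^\gamma).$$
The unit sphere has a $1/p$-net with at most $(3p)^n=\exp(p^{o(1)})$ points, and all columns have norm at most $p$ with probability tending to one. A union bound gives
$$\lambda\ge(1-o_P(1))t. \tag{A.14}$$

For $j\in S$, the Gaussian vector $\chi_j=X_j-\beta_j\varepsilon_J/v_J$ has covariance at most $CI$. If $j\in J$, it is independent of $(\varepsilon_J,X_{J^c})$ and hence of $r$. If $j\notin J$, it is uncorrelated with $\varepsilon_J+\beta_jX_j$. It is then independent of the residual of the fit that also omits column $j$, and that residual equals $r$ whenever $j$ is inactive. Consequently, uniformly over all $j\in S$ that are inactive or lie in $J$,
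$$X_j'\bar r=A\beta_j+O_P(\sqrt{\log q})=A\beta_j+o_P(t). \tag{A.15}$$

By (A.14) and (A.15), $|X_j'\bar r|\ge\min(|A\beta_j|,t)-o_P(t)$ uniformly on $S$. Moreover,
$$\varepsilon'\bar r=v_JA-\sum_{j\in J}\beta_jX_j'\bar r=A+o_P(\sqrt n),$$
and $A=O_P(\sqrt n)$. On $\mathcal T$ we have $\|G'\bar r\|^2\le(1+\epsilon)n$. Therefore
$$A^2+\sum_{j\in S}\min(A^2\beta_j^2,t^2)\le n+o_P(n).$$
By (3.1), the left side equals $n$ at $|A|=t/\eta$. The sum is nondecreasing in $|A|$, and $t^2/\eta^2\asymp n$. It follows that $|A|\le(1+o_P(1))t/\eta$.

Now (A.15) gives $\max_{j\in J}|X_j'\bar r|\le(1-\delta+o_P(1))t$, which is less than $\lambda$ with probability tending to one. On that event the restricted fit satisfies the full KKT conditions, so $\hat\beta_J=0$.

**Step 2: Missed features must be guessed.** Fix $J_0\subset S^c$ with $|J_0|=\lfloor p/n^2\rfloor$. By exchangeability, the pilot uses a column of $J_0$ with probability at most $n|J_0|/(p-q)\to0$. Thus, with probability tending to one, the pilot equals the LASSO computed without the columns in $J\cup J_0$. We may run PLA with this modified pilot.

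Consider one fit, and let $E$ be the event that it has a unique solution with support $S$. Condition on $\varepsilon_J$ and on the columns of $X$ and $\Xi$ outside $J\cup J_0$. This fixes $W$ and the other columns of $Z$. We restrict attention to $\|\varepsilon_J\|^2\le2nv_J$. This event has probability tending to one and is common to all fits.

Let $P$ be the conditional law of $Z_{J\cup J_0}$. Let $Q$ make all its entries independent $N(0,1+\tau^2)$. Under $Q$ these columns are exchangeable, so
$$Q(E)\le\binom{|J_0|}{k}^{-1}\le e^{-kL+o(qL)}.$$

Under $P$, row $i$ of $Z_J$ has mean $(\varepsilon_J)_i\beta_J/v_J$ and covariance $(1+\tau^2)I-\beta_J\beta_J'/v_J$. After division by $\sqrt{1+\tau^2}$, the two laws differ only in the $n$-vector $x$ of components along $\beta_J$. This vector is $N(0,I)$ under $Q$ and $N(m,(1-\gamma_J)I)$ under $P$, where
$$\gamma_J=\frac{\|\beta_J\|^2}{v_J(1+\tau^2)}\le\frac1{1+\tau^2},\qquad\|m\|^2\le2n\gamma_J .$$
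Hence $dP/dQ\le(1-\gamma_J)^{-n/2}\exp(m'x-\|m\|^2/2)$, and its $L^\tau(Q)$ norm is at most $e^{Cn/\tau}$. Hölder's inequality gives
$$P(E)\le e^{Cn/\tau}Q(E)^{1-1/\tau}\le e^{-kL+o(qL)}.$$
A union bound over the $DH$ fits completes the proof. □

### Proof of Proposition 4.1

Equation (3.1) gives $\eta^2=(16+o(1))/q$. Thus
$$\mathcal E=\frac{qL}{2}\Big(1-\frac6{16}+o(1)\Big)=\Big(\frac5{16}+o(1)\Big)qL.$$
Theorems 1 and 2 give (a). For every small fixed $\delta$ we have $k=q/2$, so Theorem 3 gives (b).

For (c), note that $Y\sim N(0,14I)$. Given $Y$, the variable $X_j'\bar Y$ is Gaussian with mean $\beta_j\|Y\|/14$ and variance at most one. Uniformly in $j$, the ratio $|X_j'\bar Y|/t$ therefore tends in probability to $\sqrt{15/14}>1.02$ on the large coefficients and to $\sqrt{4.5/14}<1$ on the small ones. It is at most $1+o_P(1)$ outside $S$. The first round thus selects exactly the set $S_1$ of large coefficients, with probability tending to one.

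Let $J=S\setminus S_1$. The residual $r$ of $Y$ on $X_{S_1}$ is the projection of $\varepsilon_J=X_J\beta_J+\varepsilon\sim N(0,4I)$ onto the orthogonal complement of those columns. So $\|r\|^2/n\to4$ in probability. Given $(X_{S_1},\varepsilon_J)$ and for $j\notin S_1$, the variable $X_j'\bar r$ is Gaussian with mean $\beta_j\|r\|/4$ and variance at most one. Hence $|X_j'\bar r|/t$ tends to $\sqrt{4.5/4}>1.02$ uniformly on $J$, and it is at most $1+o_P(1)$ outside $S$. The second round adds exactly $J$. □
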